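# BEYOND SEPARABILITY: AN EXACT THRESHOLD FOR IDENTIFYING SIGNED CAUSAL EFFECTS FROM VARIANCE SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An average causal effect does not say how much harm is offset by benefit. When environments rescale the disturbance of a confounded treatment, three environments are known to identify the expected positive and negative parts of a random causal slope. That result assumes a symmetric disturbance, finite fourth moments, independence between the slope's magnitude and the latent baseline, and nonvanishing characteristic functions. We determine when identification is possible without these assumptions. If the disturbance has an infinite fourth moment, two environments identify the entire slope distribution under arbitrary finite-variance confounding. We find the exact threshold for every number of environments and every disturbance law. In the symmetric case, $K$ environments guarantee identification if and only if the disturbance has no moment of order $2K$. Otherwise they identify $2K-2$ moments of the slope, and we compute the worst-case width of the identified set for bounded slopes. Retaining a weaker form of the independence restriction, we also strengthen the known theorem directly: three environments identify the distribution of the slope's magnitude, with no fourth-moment condition. An explicit example shows that three cannot be reduced to two.

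## 1 Introduction

When a commodity price jumps overnight, how often does it push a producer's share price down, and by how much? A regression cannot answer this question. Unobserved news moves both prices, and the response changes from day to day.

Anonymous (2026), which we call BAE after its title, approaches the question through periods of different volatility. It shows that two environments identify the mean and second moment of the causal slope $B$, and that these moments bound the signed effects $P=\mathbb E[B_+]$ and $N=\mathbb E[(-B)_+]$. Its strongest result, Theorem 3, point identifies $P$ and $N$ under five requirements:

- three distinct positive scales;
- a symmetric treatment disturbance;
- finite fourth moments;
- independence between $|B|$ and the latent baseline outcome $C$;
- unless $|B|$ is constant, observed characteristic functions without zeros.

BAE leaves the necessity of these requirements open. The independence requirement, called separability, is demanding because $C$ is itself a function of $B$. We ask when it can be removed, and which of the other requirements are needed when it is kept.

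**Contributions.** **First, an exact threshold without separability.** For any number of environments, one moment of the disturbance decides whether identification is guaranteed (Theorem 1). When that moment is infinite, the whole law of $B$ is identified, including $\Pr(B<0)$. For two environments it is the fourth moment (Corollary 2). **Second, the exact loss on the other side of the threshold.** Finitely many slope moments are identified, and in the worst case the full observed distributions add nothing to them (Corollary 3). **Third, a stronger theorem under separability.** We remove the fourth-moment and positivity requirements of BAE's Theorem 3, weaken its other distributional requirements, and identify the law of $|B|$ (Theorem 4). We also show that its third environment is necessary (Proposition 5).

## 2 Motivation: Heavy Tails and Variance Shifts

**Fourth moments may fail.** Estimated tail indices of asset returns typically lie between two and five (Cont, 2001). A disturbance with finite variance and an infinite fourth moment is therefore a natural case in BAE's application.

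**Extremes alone can mislead.** Write the treatment as $X_e=U+s_e\eta$ and the outcome as $Y_e=A+BX_e$. Let $\eta$ be a standardized Student $t_4$ variable, $U$ a Student $t_3$ variable and $B$ bounded, all independent, and let $A=\gamma U$. The largest treatments come from the confounder $U$. Among them, $Y_e/X_e$ has the limiting law of $B+\gamma$ in every environment.

**A contrast removes the confounder's tail.** If $U$ is centered and fourth moments are finite, then
$$\mathbb E X_2^4-\mathbb E X_1^4=6(s_2^2-s_1^2)\,\mathbb EU^2+(s_2^4-s_1^4)\,\mathbb E\eta^4 .$$
The term $\mathbb EU^4$ has cancelled. This suggests that a truncated version of the contrast can diverge only through $\eta$, even when $U$ has the heavier tail. Corollary 2 confirms this and recovers the law of $B$ in the example above.

## 3 Problem Setup and Model

**Structural assignments.** We use BAE's model at a fixed pretreatment state, which we suppress. For $e=1,\dots,K$, with $K\ge2$,
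$$X_e=U+s_e\eta,\qquad Y_e=A+BX_e=C+s_eB\eta,\qquad C=A+BU. \tag{1}$$

**Assumption 1 (Scale shifts).** *All environments share one law of $(A,B,U,\eta)$, and the scales are constants with $0\le s_1<\dots<s_K$.*

**Assumption 2 (Disturbance).** *$\eta\perp(A,B,U)$, $\mathbb E\eta=0$ and $\mathbb E\eta^2=1$.*

**Assumption 3 (Second moments).** *$U$, $C$ and $B$ are square integrable.*

These are BAE's baseline assumptions with distinct scales, and every model below satisfies them. The scales and the law of $\eta$ are unknown. The dependence among $A$, $B$ and $U$ is unrestricted.

**Causal targets.** Put $\mu=\mathbb EB$, $q=\mathbb EB^2$ and $t=\mathbb E|B|$. Then $P=(t+\mu)/2$ and $N=(t-\mu)/2$.

**Observable information.** Two models are *equivalent* if they give the same law of $(X_e,Y_e)$ for every $e$. A quantity is *identified* at a model, within a class, if it takes the same value at every equivalent model in the class. Tildes denote an equivalent model, and $\varphi_V$ is the characteristic function of $V$.

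The covariance matrix of $(X_e,Y_e)$ equals that of $(U,C)$ plus $s_e^2\begin{pmatrix}1&\mu\\ \mu&q\end{pmatrix}$. Hence, as in BAE's Theorem 1, equivalent models satisfy
$$\tilde\mu=\mu,\qquad \tilde q=q,\qquad \tilde s_e^2=s_e^2+\delta\quad\text{for one constant }\delta. \tag{2}$$

## 4 Identification Theory

We first leave the confounding unrestricted (Theorem 1 and its corollaries) and then impose separability (Theorem 4).

**Orders of the disturbance.** Call an integer $n\ge0$ *silent* if $\mathbb E|\eta|^n<\infty$ and $\mathbb E\eta^n=0$. List the remaining integers as $n_1<n_2<\cdots$. Then $n_1=0$ and $n_2=2$. Even integers are never silent, so $n_{j+1}\le n_j+2$ and $n_K\le 2K-2$.

**Condition J.** $\mathbb E\big[|B|^{2K-2}(1+U^2)\big]<\infty$.

Every bounded slope satisfies this integrability condition. For $K=2$ it is equivalent to $\mathbb EA^2<\infty$, because $BU=C-A$.

**Theorem 1 (Exact identification threshold).** *Fix the scales and the law of $\eta$, and let $k=n_K$. Within the class of all models satisfying Condition J, the following hold.*

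- *(C1) If $\mathbb E|\eta|^{k+2}=\infty$, the law of $B$ is identified, whatever the law of $(A,B,U)$.*
- *(C2) If $\mathbb E|\eta|^{k+2}<\infty$, the moments $\mathbb EB,\dots,\mathbb EB^k$ are identified, whatever the law of $(A,B,U)$.*
- *(C3) Suppose $\mathbb E|\eta|^{k+2}<\infty$. Let $\nu_0,\nu_1$ be compactly supported probability laws with the same first $k$ moments, and let $0<\epsilon<1/2$. There are mutually equivalent models, with the given scales and disturbance, whose slope laws are $(1-\lambda)\nu_0+\lambda\nu_1$ for all $\lambda\in[\epsilon,1-\epsilon]$.*

*In particular, $(P,N)$ is identified for every law of $(A,B,U)$ in the class if and only if $\mathbb E|\eta|^{k+2}=\infty$.*

For symmetric $\eta$, an odd integer is silent unless its absolute moment is infinite, so the criterion reduces to $\mathbb E\eta^{2K}=\infty$. For a Student disturbance with $\nu>2$ degrees of freedom, identification is guaranteed exactly when $K\ge\nu/2$. For a Gaussian disturbance, no finite $K$ guarantees it.

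**Corollary 2 (Two environments).** *Let $K=2$ and $\mathbb EA^2<\infty$. With integrands set to zero at $X_e=0$, define*
$$D_T(g)=\mathbb E\left[\frac{X_2^4\,g(Y_2/X_2)}{1+X_2^2/T^2}\right]-\mathbb E\left[\frac{X_1^4\,g(Y_1/X_1)}{1+X_1^2/T^2}\right].$$
*Then $D_T(1)\to\infty$ as $T\to\infty$ if and only if $\mathbb E\eta^4=\infty$. In that case*
$$\mathbb E\,g(B)=\lim_{T\to\infty}\frac{D_T(g)}{D_T(1)}\qquad\text{for all }g\in C_c^\infty(\mathbb R). \tag{3}$$
*If instead $\mathbb E\eta^4<\infty$, take any $(\mu,q)$ with $q>\mu^2$ and any compact interval $I\subset(|\mu|,\sqrt q)$. There is a model with these slope moments, and with the given scales and disturbance, whose identified set for $t$ contains $I$.*

The observed laws therefore reveal which case applies. BAE's Theorem 2 gives $|\mu|\le t\le\sqrt q$ and proves sharpness relative to means and covariances. Given the full distributions, this interval collapses to a point when $\mathbb E\eta^4=\infty$. For every other disturbance law it admits no uniform improvement.

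**From moments to signed effects.** Let $\mathcal E_k$ be the error of best uniform approximation to $|x|$ on $[-1,1]$ by polynomials of degree at most $k$.

**Corollary 3 (Worst-case width).** *Fix the scales and the law of $\eta$, with $k=n_K$ and $\mathbb E|\eta|^{k+2}<\infty$. Within the class $|B|\le1$, the supremum over laws of $(A,B,U)$ of the diameter of the identified set for $N$ equals $\mathcal E_k$. The same holds for $P$.*

It is classical that $\mathcal E_2=1/8$ and $2m\,\mathcal E_{2m}\to0.2801\ldots$ (Bernstein, 1914; Varga & Carpenter, 1985). For a symmetric disturbance with all moments, the worst-case width is thus asymptotically about $0.14/K$.

**Point identification under separability.** On the light-tailed side of the threshold, some restriction on the confounding is unavoidable. We use the following one.

**Condition S.** $C\perp B\eta$.

BAE derives this condition from $C\perp|B|$ and symmetry of $\eta$: under symmetry, the law of $B\eta$ given $(B,C)$ depends only on $|B|$. The condition also holds for asymmetric $\eta$ when $C\perp B$.

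**Theorem 4 (Three environments without fourth moments).** *Let $K\ge3$ and let Condition S hold. Suppose that either*

- *(a) $|B|$ is almost surely constant, or*
- *(b) neither $\varphi_{X_2}$ nor $\varphi_{Y_2}$ vanishes identically on a nonempty open interval.*

*Then the law of $|B|$, and with it $(P,N)$, is identified within the class of models satisfying Condition S.*

Every model covered by BAE's Theorem 3 satisfies these hypotheses. Theorem 4 uses no moment beyond Assumptions 2 and 3, does not use Condition J, and allows $s_1=0$.

**Proposition 5 (The remaining hypotheses cannot be deleted).** *In each of the following settings there are equivalent models, with all moments finite, that have different values of $N$.*

1. *$K=2$, the scales are positive, $\eta$ is Gaussian, $C\perp|B|$, and the observed characteristic functions have no zeros.*
2. *$K$ is arbitrary, $\eta$ is symmetric, and $C\perp B$.*
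3. *$K$ is arbitrary, $\eta$ is Gaussian, and (b) holds.*

Part 1 satisfies every hypothesis of BAE's Theorem 3 except the number of environments. Part 2 shows that the requirement "(a) or (b)" cannot be deleted, and part 3 does the same for Condition S.

## 5 Exact Examples

The constructions in this section prove Proposition 5.

### 5.1 Two environments under separability

**Design.** Let $\eta$ be standard Gaussian and put $\alpha=1/\sqrt2$. Draw a fair sign $\zeta$ and, independently, one of six equally likely types.

| Type | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c$ | 0 | 0 | 0 | 0 | $\zeta(1+\alpha)$ | $\zeta\alpha$ |
| $r$ | 0 | 1 | 2 | 3 | 2 | 1 |
| $B$ in Model I | 0 | 0 | $\sqrt2$ | $\sqrt2$ | 0 | $-\zeta\sqrt2$ |
| $B$ in Model II | 0 | 0 | $\sqrt2$ | $\sqrt2$ | $-\zeta$ | $\zeta$ |

Set $(s_1^2,s_2^2)=(1/2,3/2)$ in Model I and $(1,2)$ in Model II. Given the type and $\zeta$, let $(U,C)$ be centered Gaussian with covariance
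$$\begin{pmatrix}10&c\\c&10+r\end{pmatrix}-s_1^2\begin{pmatrix}1&B\\B&B^2\end{pmatrix},$$
and put $A=C-BU$. This matrix is positive definite, since its diagonal entries are at least 9 and its off-diagonal entry is below 4 in absolute value.

**Results.** Environment 1 gives the same Gaussian mixture in both models. In environment 2, the conditional covariance matrix has entries $11$, $c+B$ and $10+r+B^2$. Types 1–4 agree across the models. For types 5 and 6, the pair $(c+B,\,r+B^2)$ is

- $(\zeta(1+\alpha),2)$ and $(-\zeta\alpha,3)$ in Model I;
- $(\zeta\alpha,3)$ and $(\zeta(1+\alpha),2)$ in Model II.

Since $\zeta$ is a fair sign, the models are equivalent. Mixtures of centered Gaussians have positive characteristic functions.

The conditional variance of $C$ is $10+r-s_1^2B^2$. Given any value of $|B|$, it is uniform on $\{10,11,12\}$ in Model I and on $\{10,11\}$ in Model II. Hence $C\perp|B|$ in both. Yet $N=\sqrt2/12$ in Model I and $N=1/6$ in Model II. This proves part 1.

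### 5.2 Arbitrarily many environments

**A baseline that hides high frequencies.** Let $f$ be an even Schwartz probability density whose Fourier transform $\hat f$ is nonnegative and supported in $[-1,1]$. For example, take $\hat f$ proportional to the self-convolution of a small even nonnegative bump function.

Let $U=0$, let $\eta$ be a fair sign, and let $C$ have density $f$. For symmetric $B$ independent of $C$, the characteristic function of $(X_e,Y_e)$ at $(a,b)$ is $\hat f(b)\cos(s_ea)\varphi_B(s_eb)$. It involves $\varphi_B$ only on $[-s_K,s_K]$.

Compare the slope densities $f(x)$ and $f(x)(1+\cos\lambda x)$, where $\lambda>s_K+1$. Their characteristic functions differ by $\{\hat f(u-\lambda)+\hat f(u+\lambda)\}/2$. This difference vanishes on $[-s_K,s_K]$, so the models are equivalent. It is also nonnegative and not identically zero, so the values of $t=\frac2\pi\int_0^\infty\{1-\varphi_B(u)\}u^{-2}du$ differ. This proves part 2.

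**Dropping separability.** Apply (C3) with Gaussian $\eta$ to the two laws in the proof of Corollary 3. Every measure in the construction for (C3) then has all exponential moments. The observed characteristic functions are therefore entire, so (b) holds. This proves part 3. □

## 6 Related Work

**Identification from environmental variation.** The model, the targets and the question are BAE's, and its Theorems 2 and 3 are the closest earlier results. Variance contrasts identify constant coefficients in Rigobon (2003) and Lewbel (2012). Kivva et al. (2025) identify a constant effect from two environments through higher moments, assuming all moments are finite. Our target is the distribution of a confounded random effect.

**Random coefficients with limited variation.** With an exogenous scalar regressor, $n+1$ support points identify coefficient moments through order $n$ (Hermann & Holzmann, 2025). Botosaru & Powell (2026) prove that this number is necessary and study sharpness relative to the full distribution. Parts (C2) and (C3) are analogues for an endogenous treatment and unknown scales. Part (C1) shows that a finite design can here identify the whole law. Corollary 3 uses the duality between moment matching and polynomial approximation familiar from Lepski et al. (1999) and Cai & Low (2011).

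**Identification from extremes.** Learning from large regressor values is the idea behind identification at infinity (Chamberlain, 1986). Gnecco et al. (2021), Wang & Miao (2024) and Bodik & Thams (2026) use extremes for causal inference in the presence of hidden variables. Formula (3) belongs to this tradition, but it contrasts environments before taking the limit. It needs no regular variation and permits confounders with heavier tails than the disturbance.

**Characteristic functions and deconvolution.** Iterating a known scale ratio to recover a noise law appears in Meister et al. (2010), who also allow zeros, and in BAE. Evdokimov & White (2012) relax nonvanishing conditions in a related problem. To recover unknown scales without cumulants, we reduce to a functional equation of the kind studied by Linnik (1953). The use of transforms and their real singularities for such equations comes from that theory (Kagan et al., 1973). We prove the local version that we need.

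## 7 Limitations and Conclusion

With unrestricted confounding, one moment of the disturbance decides whether variance shifts are guaranteed to identify the signed effects. With separability, three environments suffice under the hypotheses of Theorem 4, and two may not.

These results have four limitations. First, they use independence of $\eta$, as BAE's Theorem 3 does, and we do not claim them under the weaker moment condition behind BAE's bounds. Second, Theorem 1 requires Condition J. Third, the negative results concern the worst case, so particular observed laws may be more informative. Fourth, we provide no sampling theory or data analysis. Formula (3) relies on large observations and may converge slowly.

## References

Anonymous. Beyond average effects: Identifying signed causal effects under latent confounding via multi-environment variance shifts. Submission to ICLR 2027, 2026.

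S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1914.

J. Bodik and N. Thams. Extreme proxies for causal identification: Deconfounding with outliers. arXiv:2610.34002, 2026.

I. Botosaru and J. L. Powell. Moments of random coefficients in short panels. arXiv:2608.31085, 2026.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

R. Cont. Empirical properties of asset returns: Stylized facts and statistical issues. *Quantitative Finance*, 1, 2001.

K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory*, 28, 2012.

N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 49, 2021.

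P. Hermann and H. Holzmann. Bounded support in linear random coefficient models: Identification and variable selection. *Econometric Theory*, 2025. arXiv:2107.03245.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Y. Kivva, S. Akbari, S. Salehkaleybar, and N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. *UAI*, 2025.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

A. Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30, 2012.

Yu. V. Linnik. Linear forms and statistical criteria, I, II. *Ukrainskii Matematicheskii Zhurnal*, 5, 1953.

A. Meister, U. Stadtmüller, and C. Wagner. Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electronic Journal of Statistics*, 4, 2010.

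R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 2003.

R. S. Varga and A. J. Carpenter. On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1, 1985.

R. Wang and W. Miao. Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211, 2024.

D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

## A Proofs of the Identification Results

We first construct contrasts between environments and show that the data determine them. We then prove Theorem 1, its corollaries, and Theorem 4.

### A.1 Contrasts and unknown scales

**Lemma A.1 (Contrast weights).** *For each $j\le K$ there are unique weights $\omega_{j1},\dots,\omega_{jj}$ such that $\sigma_j(z)=\sum_{e\le j}\omega_{je}s_e^z$, with $0^0=1$, satisfies $\sigma_j(n_i)=0$ for $i<j$ and $\sigma_j(n_j)=1$.*

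*Let $j\ge2$ and $r=n_j$. Then $\sigma_j(z)>0$ for all real $z\ge r$. If $\mathbb E|\eta|^r<\infty$ and $h\in C^r(\mathbb R)$, then*
$$\Big|\sum_{e\le j}\omega_{je}\,\mathbb Eh(s_e\eta)\Big|\lesssim\mathbb E\Big[|\eta|^r\sup_{|x|\le s_K|\eta|}|h^{(r)}(x)|\Big] \tag{4}$$
*whenever the right side is finite, with a constant independent of $h$.*

*Proof.* Let $0=z_1<\dots<z_j$. By Descartes' rule of signs for real exponents, a nontrivial combination of $s^{z_1},\dots,s^{z_j}$ has at most $j-1$ positive zeros. If it vanishes at $s=0$, it has no constant term and so at most $j-2$ positive zeros. Thus $(s_e^{z_i})_{i,e\le j}$ is invertible.

This gives existence and uniqueness. It also shows that $\sigma_j(z)\ne0$ for $z>n_{j-1}$, and positivity follows by continuity.

For (4), expand $h$ at zero through degree $r-1$. Each $n<r$ is silent or equals some $n_i$ with $i<j$, so $\sigma_j(n)\mathbb E\eta^n=0$. Only the Taylor remainder survives. □

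The next lemma uses Landau's theorem (Widder, 1941, Chapter II, Theorem 5b) in the following form. If $G\ge0$ and $\int_0^1G(u)u^{-z-1}du$ has a finite abscissa of convergence $p$, then it has no analytic continuation to a neighborhood of $z=p$.

**Lemma A.2 (Three rescaled samples).** *Let $L\perp V$ and $\tilde L\perp\tilde V$, where $V,\tilde V$ have finite variance. Suppose that $L+s_eV$ and $\tilde L+\tilde s_e\tilde V$ have the same law for $e=1,2,3$, where $\tilde s_e^2=s_e^2+\delta$.*

1. *If $\delta\ne0$, then $V$ and $\tilde V$ are Gaussian, possibly degenerate.*
2. *If $\delta=0$, then $\varphi_V=\varphi_{\tilde V}$ near zero. If also $\varphi_{L+s_2V}$ is nonzero on a dense set, then $V$ and $\tilde V$ have the same law.*

*Proof.* **1. A functional equation.** Suppose $\delta\ne0$. Let $S$ be the difference of two independent copies of $V$, and put $\psi=\log\varphi_S=\log|\varphi_V|^2$ near zero. Define $\tilde\psi$ likewise.

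Equality of the laws gives $\psi(s_eu)=\tilde\psi(\tilde s_eu)+\gamma(u)$ near zero, with $\gamma$ independent of $e$. Therefore
$$\psi(s_e\tilde s_fu)-\psi(s_f\tilde s_eu)=\gamma(\tilde s_fu)-\gamma(\tilde s_eu).$$
Summing over $(e,f)=(1,2),(2,3),(3,1)$ gives $\mathcal L\psi=0$ near zero, where
$$\mathcal Lh(u)=\sum_{(e,f)}\{h(s_e\tilde s_fu)-h(s_f\tilde s_eu)\}=\sum_i\epsilon_ih(\alpha_iu),\qquad\epsilon_i=\pm1 .$$
We apply $\mathcal L$ only to functions with $h(0)=0$, so we discard terms with $\alpha_i=0$. Put $\Delta(z)=\sum_i\epsilon_i\alpha_i^z$, an entire function.

For real $z>0$, $\Delta(z)$ is twice the signed area of the triangle with vertices $(s_e^z,\tilde s_e^z)$. These lie on the curve $v\mapsto(v^{z/2},(v+\delta)^{z/2})$. Its slope $(1+\delta/v)^{z/2-1}$ is strictly monotone unless $z=2$, so the vertices are not collinear. Hence
$$\Delta(z)\neq0\qquad\text{for real }z>2. \tag{5}$$

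**2. All moments of $S$ are finite.** We know $\mathbb ES^2<\infty$. Assume $\mathbb ES^{2m}<\infty$ for some $m\ge1$, and define
$$G(u)=(-1)^{m+1}\,\mathbb E\Big[\cos(uS)-\sum_{l=0}^m\frac{(-1)^l(uS)^{2l}}{(2l)!}\Big].$$
The Taylor inequalities for the cosine give $G\ge0$, and dominated convergence gives $G(u)=o(u^{2m})$. Expanding the logarithm yields
$$\psi(u)=Q(u)+(-1)^{m+1}G(u)+O(u^{2m+2}),$$
where $Q$ is a polynomial of degree at most $2m$ with $Q(0)=0$. Since $\mathcal L\psi=0$, the polynomial $\mathcal LQ$ is $o(u^{2m})$ and hence zero. Thus $\mathcal LG(u)=O(u^{2m+2})$ on $(0,1]$.

Let $F(z)=\int_0^1G(u)u^{-z-1}du$, with abscissa of convergence $p\ge2m$. For $\Re z<p$, a change of variables gives
$$\Delta(z)F(z)=\int_0^1\mathcal LG(u)\,u^{-z-1}du-\sum_i\epsilon_i\alpha_i^z\int_1^{\alpha_i}G(u)u^{-z-1}du. \tag{6}$$
The right side is analytic for $\Re z<2m+2$. It is $O\big((2m+2-z)^{-1}\big)$ as real $z\uparrow2m+2$.

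Suppose $p<2m+2$. By (6) and Landau's theorem, $F$ has a pole at $p$, so $\Delta(p)=0$. By (5), $p=2$. But $G(u)=o(u^2)$ implies $(2-z)F(z)\to0$ as $z\uparrow2$, which excludes a pole. Hence $p\ge2m+2$.

By (5) and (6), $(2m+2-z)F(z)$ stays bounded as $z\uparrow2m+2$. Consequently $\liminf_{u\downarrow0}G(u)/u^{2m+2}<\infty$. Fatou's lemma gives $\mathbb ES^{2m+2}<\infty$, completing the induction.

**3. Gaussianity.** Now $\psi$ is smooth near zero, and differentiating $\mathcal L\psi=0$ gives $\Delta(n)\psi^{(n)}(0)=0$. By (5), all cumulants of $S$ above order two vanish. Gaussian laws are determined by their moments, so $S$ is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian, so $V$ is Gaussian. Exchanging the two models gives the same for $\tilde V$.

**4. Equal scales.** Suppose $\delta=0$, and put $\varrho=s_2/s_3\in(0,1)$. We have
$$\varphi_L(u)\varphi_V(s_eu)=\varphi_{\tilde L}(u)\varphi_{\tilde V}(s_eu),\qquad e=2,3. \tag{7}$$
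Near zero, the ratio $\varphi_V/\varphi_{\tilde V}$ is therefore unchanged by $u\mapsto\varrho u$. Iteration and continuity at zero show that it equals one.

Suppose next that $\varphi_V=\varphi_{\tilde V}$ on $[-a,a]$. If $|u|\le a/s_2$ and $\varphi_{L+s_2V}(u)\ne0$, then (7) with $e=2$ gives $\varphi_L(u)=\varphi_{\tilde L}(u)\ne0$. The case $e=3$ then gives $\varphi_V(s_3u)=\varphi_{\tilde V}(s_3u)$. If such $u$ are dense, continuity extends the equality to $[-a/\varrho,a/\varrho]$. Iteration extends it to $\mathbb R$. □

**Lemma A.3 (The contrasts are observable).** *Equivalent models have the same $n_1,\dots,n_K$ and the same weights $\omega_{je}$. For each integer $n\le n_K$, $\mathbb E|\eta|^n$ is finite if and only if $\mathbb E|\tilde\eta|^n$ is.*

*Proof.* For $K=2$, the orders are $0,2$ and $(\omega_{21},\omega_{22})=(-1,1)/(s_2^2-s_1^2)$, so (2) suffices. For $K\ge3$, apply Lemma A.2 to the treatments.

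If $\delta\ne0$, both disturbances are standard Gaussian. Then $n_j=2j-2$, and the weights are the divided-difference weights $\omega_{je}=\prod_{f\le j,\,f\ne e}(s_e^2-s_f^2)^{-1}$. These do not depend on $\delta$.

If $\delta=0$, the scales agree and $\varphi_\eta=\varphi_{\tilde\eta}$ near zero. It remains to see that this local information determines which integer moments are finite, and their values.

- The moment $\mathbb E\eta^{2m}$ is finite exactly when $\varphi_\eta$ is $2m$ times differentiable at zero.
- Given that, $\mathbb E|\eta|^{2m+1}$ is finite exactly when $\int_0^a u^{-2}\,\mathbb E[\eta^{2m}(1-\cos u\eta)]\,du<\infty$, for any fixed $a>0$, by Tonelli's theorem. The expectation equals $(-1)^m\Re\{\varphi_\eta^{(2m)}(0)-\varphi_\eta^{(2m)}(u)\}$.
- Every finite moment is given by a derivative at zero. □

### A.2 Identification without separability

**Proposition A.4 (Tail contrasts).** *Let $2\le j\le K$ and $r=n_j$. Assume Condition J and $\mathbb E|\eta|^r<\infty$. For $\kappa>0$ and $T\ge1$ put*
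$$w_T(x)=|x|^{r+2}\big(1+|x/T|^\kappa\big)^{-2/\kappa}.$$
*For $g\in C_c^\infty(\mathbb R)$ or $g\equiv1$, the limit*
$$D_T(g)=\lim_{R\to\infty}\sum_{e\le j}\omega_{je}\,\mathbb E\big[w_T(X_e)\exp(-X_e^2/R^2)\,g(Y_e/X_e)\big]$$
*exists. Suppose that $\kappa$ is sufficiently small, or that $j=2$. If $\mathbb E|\eta|^{r+2}<\infty$, then $D_T(1)$ is bounded. Otherwise $D_T(1)\to\infty$ and $D_T(g)/D_T(1)\to\mathbb Eg(B)$.*

*Proof.* Implied constants may depend on $g,\kappa,r$, the scales and the law of $\eta$. They do not depend on $T$, $R$ or the values of $(A,B,U)$. Write $\mathbb E_\eta$ for expectation over $\eta$ alone, and set
$$m(x)=\min(|x|,T),\qquad M=\mathbb E[|\eta|^rm(\eta)^2],\qquad Z=(1+|B|)^r(1+U^2).$$
Condition J gives $\mathbb EZ<\infty$. The quantity $M$ is bounded away from zero for $T\ge1$ and increases to $\mathbb E|\eta|^{r+2}$ as $T\to\infty$. For a function $h$, write
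$$\mathcal Dh(u)=\sum_{e\le j}\omega_{je}\,\mathbb E_\eta h(u+s_e\eta).$$

**1. The leading term has size $M$.** From the definition, $w_T(x)\asymp|x|^rm(x)^2$. Put $\theta=|x/T|^\kappa/(1+|x/T|^\kappa)$. For $s>0$ and $x\ne0$,
$$\frac{w_T(sx)}{w_T(x)}=s^{r+2}(1-\theta+\theta s^\kappa)^{-2/\kappa}.$$
As $\kappa\downarrow0$, this tends to $s^{r+2-2\theta}$ uniformly in $\theta\in[0,1]$. A zero scale contributes zero both before and after the limit.

By Lemma A.1, $\sigma_j$ has a positive minimum on $[r,r+2]$. For small $\kappa$ we therefore have $\sum_e\omega_{je}w_T(s_ex)\asymp w_T(x)$. When $j=2$ this holds for every $\kappa$: the function $w_T(x)/x^2$ increases in $|x|$, so $w_T(s_1x)\le(s_1/s_2)^2w_T(s_2x)$. In either case,
$$\mathcal Dw_T(0)\asymp M. \tag{8}$$

**2. Derivative bounds.** We have $xw_T'=(r+2-2\theta)w_T$ and $x\theta'=\kappa\theta(1-\theta)$. By induction, $|x^iw_T^{(i)}(x)|\lesssim w_T(x)$ for $i\le r+1$. Thus $w_T\in C^{r+1}(\mathbb R)$ and
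$$|w_T^{(r+1)}(x)|\lesssim m(x). \tag{9}$$

Fix $(A,B)$ and put $\gamma(x)=g(B+A/x)-g(B)$ for $x\neq0$. We claim that
$$|x^i\gamma^{(i)}(x)|\lesssim(1+|B|)^i\min(1,|A/x|),\qquad0\le i\le r.$$
For $i=0$, this holds because $g$ is bounded and Lipschitz. For $i\ge1$, $x^i\gamma^{(i)}(x)$ is a fixed linear combination of the terms $(A/x)^lg^{(l)}(B+A/x)$ with $1\le l\le i$. Each vanishes unless $|A/x|\lesssim1+|B|$, which proves the claim.

By Leibniz's rule, $h=w_T\gamma$ extends to a $C^r$ function with $h(0)=0$, and
$$|h^{(r)}(x)|\lesssim(1+|B|)^r\,m(x)\min\{m(x),|A|\}. \tag{10}$$

**3. Removing the cutoff.** Note that $Y_e/X_e=B+A/X_e$. Let $h_R(x)=w_T(x)\exp(-x^2/R^2)g(B+A/x)$. The functions $x^i\partial_x^i\exp(-x^2/R^2)$ are bounded uniformly in $R$, so step 2 gives $|h_R^{(r)}|\lesssim(1+|B|)^rT^2$. By (4), $|\mathcal Dh_R(U)|\lesssim ZT^2$.

For fixed $(A,B,U)$, $\mathcal Dh_R(U)$ converges as $R\to\infty$, because $w_T(x)\le T^2|x|^r$ and $\mathbb E|\eta|^r<\infty$. Independence of $\eta$ and dominated convergence now give
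$$D_T(g)=\mathbb E\big[g(B)\,\mathcal Dw_T(U)+\mathcal Dh(U)\big]. \tag{11}$$

**4. The confounding terms are negligible.** Put $\bar m=\min(|U|+s_K|\eta|,T)$. Since $\bar m\lesssim|U|+m(\eta)$, we have
$$\mathbb E_\eta[|\eta|^r\bar m^2]\lesssim(1+U^2)M,\qquad \mathbb E_\eta[|\eta|^r\bar m]\lesssim\sqrt{(1+U^2)M},$$
where the second bound follows from the first by Cauchy–Schwarz.

Apply (4) to $x\mapsto w_T(U+x)-w_T(x)$, using (9) and the mean value theorem. Then apply it to $x\mapsto h(U+x)$, using (10). The results are
$$|\mathcal Dw_T(U)-\mathcal Dw_T(0)|\lesssim Z\sqrt M,\qquad |\mathcal Dh(U)|\lesssim ZM\min\big(1,|A|/\sqrt M\big).$$
Substituting into (11) gives
$$\frac{|D_T(g)-\mathbb Eg(B)\,\mathcal Dw_T(0)|}{M}\lesssim\frac{\mathbb EZ}{\sqrt M}+\mathbb E\Big[Z\min\Big(1,\frac{|A|}{\sqrt M}\Big)\Big].$$
If $M$ is bounded, this and (8) show that $D_T(1)$ is bounded. If $M\to\infty$, the right side tends to zero by dominated convergence, and (8) gives both remaining conclusions. □

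**Proof of Theorem 1, (C1).** Let $j$ be the least index with $\mathbb E|\eta|^{n_j+2}=\infty$. Then $2\le j\le K$, and $\mathbb E|\eta|^{n_j}<\infty$ because $n_j\le n_{j-1}+2$.

Take an equivalent model satisfying Condition J. By Lemma A.3, it has the same $n_j$, the same weights, and $\mathbb E|\tilde\eta|^{n_j}<\infty$. Choose $\kappa$ small enough for both models. Their contrasts $D_T(g)$ coincide.

Proposition A.4 gives $D_T(1)\to\infty$, which in turn forces $\mathbb E|\tilde\eta|^{n_j+2}=\infty$. Hence $\mathbb Eg(B)=\mathbb Eg(\tilde B)$ for all $g\in C_c^\infty(\mathbb R)$, and the slope laws agree. □

**Proof of Theorem 1, (C2).** Let $\Phi(z)=\sum_e\omega_{Ke}\varphi_\eta(s_ez)$. By (4), $|\Phi(z)|\lesssim|z|^k$. Taylor's formula gives $\Phi(z)/z^k\to i^k\mathbb E\eta^k/k!\ne0$ as $z\to0$. For real $a,b,u$,
$$\sum_e\omega_{Ke}\,\varphi_{aX_e+bY_e}(u)=\mathbb E\big[\exp\{iu(aU+bC)\}\,\Phi(u(a+bB))\big].$$
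Since $\mathbb E|B|^k<\infty$, dominated convergence yields
$$\mathbb E(a+B)^k=\lim_{u\to0}\frac{\sum_e\omega_{Ke}\,\varphi_{aX_e+Y_e}(u)}{\sum_e\omega_{Ke}\,\varphi_{X_e}(u)}.$$
This argument used moments of $\eta$ only through order $k$. By Lemma A.3, it applies with the same weights to every equivalent model satisfying Condition J. The coefficients of the polynomial in $a$ give the first $k$ slope moments. □

### A.3 Equivalent models and sharpness

**Proof of Theorem 1, (C3).** We construct a signed perturbation of the law of $(B,U,C)$ that changes the slope law and leaves every environment unchanged. We then add it to a probability law that dominates it.

**1. Two triangular families.** We may assume $\nu_0\ne\nu_1$. Put $\rho=(\nu_0+\nu_1)/2$ and write $\nu_1=(1+d)\rho$ and $\nu_0=(1-d)\rho$, where $|d|\le1$.

The function $d$ is nonzero in $L^2(\rho)$ and orthogonal to all polynomials of degree at most $k$. So $\rho$ has more than $k+1$ support points, and its orthonormal polynomials $p_0,\dots,p_k$ exist.

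For $0\le n\le k$, define
$$\Psi_n(z)=\begin{cases}\sum_{e\le j}\omega_{je}\varphi_\eta(s_ez),&n=n_j,\\ z^n,&n\text{ silent}.\end{cases}$$
By Lemma A.1, $\Psi_n$ vanishes at zero to order exactly $n$. The $K$ functions $\Psi_{n_j}$ are thus linearly independent, and their span contains each $\varphi_\eta(s_e\,\cdot)$.

**2. Division by powers of a frequency.** Let $\mathcal R$ be the algebra of functions of $(a,b)\in\mathbb R^2$ generated by polynomials and by Fourier transforms of finite complex measures with finite absolute second moment.

For $m\le k$ and any compactly supported finite signed measure $\xi$, the function $\int\Psi_n^{(m)}(a+by)\,\xi(dy)$ belongs to $\mathcal R$. For silent $n$, it is a polynomial. Otherwise, use $\mathbb E|\eta|^{m+2}<\infty$ and
$$\varphi_\eta^{(m)}(s(a+by))=\mathbb E\big[(i\eta)^m\exp\{i(a\,s\eta+b\,sy\eta)\}\big].$$
This is where the two moments beyond order $k$ enter.

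Let $p$ be bounded on the support of $\rho$ and orthogonal to polynomials of degree below $m$. Taylor's formula gives
$$\int\Psi_n(a+b\beta)\,p(\beta)\,\rho(d\beta)=b^mI_{nm}[p](a,b). \tag{12}$$
Here $I_{n0}[p]$ is the left side itself, and for $m\ge1$,
$$I_{nm}[p](a,b)=\int\!\!\int_0^1\frac{(1-y)^{m-1}}{(m-1)!}\,\Psi_n^{(m)}(a+by\beta)\,\beta^mp(\beta)\,dy\,\rho(d\beta).$$
Thus $I_{nm}[p]\in\mathcal R$, and its value at the origin is $\Psi_n^{(m)}(0)\int\beta^mp\,d\rho/m!$.

Define the matrix $H=(I_{nm}[p_m])_{0\le n,m\le k}$ and the vector $v=(I_{nk}[d])_{0\le n\le k}$. At the origin, $H$ is triangular with nonzero diagonal and $v$ is zero.

**3. An unobservable perturbation.** Put $x=\operatorname{adj}(H)v$. Its entries lie in $\mathcal R$, and $Hx=(\det H)v$. Define
$$\Theta(\beta;a,b)=\frac{\det H(a,b)\,d(\beta)-\sum_{m=0}^kb^{k-m}x_m(a,b)\,p_m(\beta)}{\det H(0,0)}.$$
Then $\Theta(\beta;0,0)=d(\beta)$. By (12), for every $n\le k$,
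$$\int\Psi_n(a+b\beta)\,\Theta(\beta;a,b)\,\rho(d\beta)=\frac{b^k\{(\det H)v_n-(Hx)_n\}}{\det H(0,0)}=0 .$$
Step 1 now gives
$$\int\varphi_\eta(s_e(a+b\beta))\,\Theta(\beta;a,b)\,\rho(d\beta)=0\qquad\text{for all }a,b,e. \tag{13}$$

Let $\mathsf n_\tau$ be the $N(0,\tau^2I_2)$ density. For $F\in\mathcal R$, the product $F\hat{\mathsf n}_\tau$ is the Fourier transform of a function $F_\tau$ that is a finite sum of convolutions of measures with $\mathsf n_\tau$ or its derivatives. Consequently
$$\int(1+|\ell|^2)|F_\tau(\ell)|\,d\ell<\infty,\qquad\|F_\tau-F(0,0)\mathsf n_\tau\|_1\to0\quad(\tau\to\infty).$$
For the limit, note that derivatives of $\mathsf n_\tau$ of positive order tend to zero in $L^1$. So does $\mathsf n_\tau(\cdot-y)-\mathsf n_\tau$ for each $y$, and dominated convergence handles integration over $y$.

Apply this to the $k+2$ coefficients of $d,p_0,\dots,p_k$ in $\Theta$. We obtain $f_\tau(\beta,\cdot)$ with Fourier transform $\Theta(\beta;\cdot)\hat{\mathsf n}_\tau$ and integral $d(\beta)$. Uniformly over $\beta$ in the support of $\rho$, it has bounded absolute second moment for fixed $\tau$, and $\|f_\tau(\beta,\cdot)-d(\beta)\mathsf n_\tau\|_1\to0$.

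Consider the product of $f_\tau(\beta,\ell)\,d\ell\,\rho(d\beta)$ with the law of $\eta$. By (13), its image under $(\beta,\ell,\eta)\mapsto\ell+s_e\eta(1,\beta)$ is the zero measure for each $e$. Taking real parts preserves this property, the integral and the bounds. Write $f=\Re f_\tau$.

**4. Probability laws.** Put $\theta=1-2\epsilon<1$. Choose $\tau$ so large that $\theta\|f(\beta,\cdot)\|_1\le1$ on the support of $\rho$. Define
$$f_0(\beta,\ell)=\theta|f(\beta,\ell)|+\{1-\theta\|f(\beta,\cdot)\|_1\}\,\mathsf n_1(\ell).$$
For $|y|\le\theta$, the measure $(f_0+yf)\,d\ell\,\rho(d\beta)$ is a probability law with finite second moments and $\beta$-marginal $(1+yd)\rho$.

Use it as the law of $(B,(U,C))$, set $A=C-BU$, and draw $\eta$ independently. These models satisfy Assumptions 1–3 and Condition J, and step 3 shows that they are equivalent. Taking $y=2\lambda-1$ gives the required slope laws. □

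**Proof of Corollary 2.** Apply Proposition A.4 with $j=r=\kappa=2$. The cutoff can be omitted because $\mathbb EX_e^2<\infty$, and the two definitions of $D_T$ then differ by the positive factor $s_2^2-s_1^2$.

For the last assertion, use BAE's three-point laws. For $t\in(|\mu|,\sqrt q]$, put mass $t(t\pm\mu)/(2q)$ at $\pm q/t$ and the remaining mass at zero. This law has mean $\mu$, second moment $q$ and absolute mean $t$. Choose two such laws with values of $t$ strictly on either side of $I$, and apply (C3) with small $\epsilon$. □

**Proof of Corollary 3 and the last assertion of Theorem 1.** By (C2), equivalent models agree on the expectation of every polynomial in $B$ of degree at most $k$. Hence $|t-\tilde t|\le2\mathcal E_k$, and (2) gives $|N-\tilde N|=|P-\tilde P|\le\mathcal E_k$.

Conversely, the Hahn–Banach and Riesz theorems give a signed measure on $[-1,1]$ of total variation 2 that annihilates these polynomials and integrates $|x|$ to $2\mathcal E_k$. Its total mass is zero, so its positive and negative parts are probability laws $\nu_1,\nu_0$ with the same first $k$ moments. By (C3), there are equivalent models whose values of $N$ differ by $(1-2\epsilon)\mathcal E_k$. Let $\epsilon\downarrow0$.

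Since $\mathcal E_k>0$, this and (C1) also prove the equivalence stated in Theorem 1. □

### A.4 Point identification under separability

**Proof of Theorem 4.** Take an equivalent model satisfying Condition S. By (2), it suffices to show that $|B|$ and $|\tilde B|$ have the same law. Lemma A.2 applies to $(L,V)=(U,\eta)$ and, by Condition S, to $(L,V)=(C,B\eta)$.

**1. Different scales.** If $\delta\ne0$, both $\eta$ and $B\eta$ are centered Gaussian. Then $3q^2=\mathbb E(B\eta)^4=3\,\mathbb EB^4$, so $B^2=q$ almost surely. The same argument gives $\tilde B^2=q$.

**2. Equal scales under (b).** If $\delta=0$, Lemma A.2 shows that the two models have the same laws of $\eta$ and of $B\eta$. For $0<z<2$, independence gives
$$\mathbb E|B|^z=\frac{\mathbb E|B\eta|^z}{\mathbb E|\eta|^z}=\mathbb E|\tilde B|^z .$$
By uniqueness of Mellin transforms, the laws of $|B|$ and $|\tilde B|$ agree on $(0,\infty)$. Their masses at zero then agree as well.

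**3. Equal scales under (a).** If $\delta=0$, Lemma A.2 gives an interval around zero on which $\varphi_{B\eta}=\varphi_{\tilde B\tilde\eta}$ and $\varphi_{\sqrt q\eta}=\varphi_{\sqrt q\tilde\eta}$. Choose a nonzero even Schwartz function $\chi\ge0$ whose Fourier transform is compactly supported in that interval. It is analytic, so its zeros are isolated. Put
$$h(x)=\int_x^\infty y\int_y^\infty z\,\chi(z)\,dz\,dy.$$
Each of the two integrations takes an even Schwartz function to an even Schwartz function and keeps the Fourier support in the interval. Since $|B|=\sqrt q$, Fourier inversion gives
$$\mathbb Eh(\tilde B\tilde\eta)=\mathbb Eh(B\eta)=\mathbb Eh(\sqrt q\,\eta)=\mathbb Eh(\sqrt q\,\tilde\eta).$$
The function $v\mapsto h(\sqrt v)$ has second derivative $\chi(\sqrt v)/4$, so it is strictly convex. Condition on $\tilde\eta$, which is nonzero with positive probability, and recall that $\mathbb E\tilde B^2=q$. Jensen's inequality makes the first expectation strictly larger than the last unless $\tilde B^2=q$ almost surely. Hence $|\tilde B|=\sqrt q$. □
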